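# Elliptical Wishart distributions: minimax Cramér-Rao bound, exact second-order risk and a condition number threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator (MLE) of the center of an Elliptical Wishart distribution reaches the intrinsic Cramér-Rao bound $p(p+1)/(2K)$ as the number $K$ of $p\times p$ samples grows. This paper determines how much room that result leaves. The bound, usually derived for unbiased estimators with curvature neglected, is shown to hold for the worst-case risk of every estimator and every $K\ge1$. The next order is then found exactly. Let $n$ be the degrees of freedom, and let $p\to\infty$ with $p/(nK)\to0$ and $K=o(np^3)$. For every generator satisfying the usual assumptions, the minimax risk for the shape of a center with condition number at most $\kappa$ equals its Cramér-Rao value times
$$1+\Big(\frac14-\frac{4\pi^2}{3\log^2\kappa}+o(1)\Big)\frac{p}{nK}.$$
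For the MLE the coefficient is $7/12$. Hence the bound can be beaten uniformly when $\kappa<e^{4\pi/\sqrt3}\approx1415$, and cannot when $\kappa$ exceeds this value. The matching upper bound comes from an explicit correction of the eigenvalues of the MLE.

## 1. Introduction

Covariance matrices serve as features in many signal processing and machine learning methods. Their estimators are commonly assessed by comparing the mean squared Fisher distance with the intrinsic Cramér-Rao bound. Ayadi, Bouchard and Pascal [1] did this for Elliptical Wishart distributions. With curvature terms neglected, their benchmark for an estimator $T$ of the center $G$ is
$$\mathbb E\,\delta^2(T,G)\ \ge\ \frac{p(p+1)}{2K}.\tag{1}$$
They show that the MLE reaches it as $K\to\infty$ in fixed dimension, and [2] extends this to singular $t$-distributed samples. Inequality (1) cannot hold pointwise for all estimators, as constant estimators show. It therefore does not tell whether a biased estimator can do better everywhere, or by how much.

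Several related results are available. Intrinsic bounds with bias and curvature terms are given in [3, 4], and bounds on the average and maximum risk over bounded regions in [5]. Van Trees inequalities on manifolds appear in [6, 7, 8], the last with a first-order local minimax theorem. Second-order expansions for roots of the score equation are obtained in fixed dimension in [9]. In growing dimension, minimax bounds for the Fisher distance are known up to constant factors; see, *e.g.*, [10]. Improvements of the sample covariance matrix go back to [11], and optimal rotation-equivariant shrinkage for this loss is studied in [12]. To our knowledge, none of these works proves (1) for arbitrary estimators at finite $K$ or identifies the second-order minimax risk.

This paper has three aims: *(i)* to turn (1) into a rigorous finite-sample statement; *(ii)* to find the best possible correction to it; and *(iii)* to construct estimators that match that correction. The contributions are as follows.

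- Inequality (1) holds for the maximum risk of every estimator, for all $K\ge1$ and $n>p$, with no remainder term (Proposition 5).
- The second-order minimax risk is determined under every bound on the condition number (Propositions 9 and 10). It does not depend on the generator, and its excess over the Cramér-Rao value changes sign at $\kappa_*=e^{4\pi/\sqrt3}$.
- The MLE is not second-order minimax (Proposition 7). One additional eigendecomposition closes the gap (Proposition 8).

Several ideas are borrowed. The link between second-order minimax risk and a Dirichlet eigenvalue is due to Levit [13] and Bickel [14]. Shrinkage along the logarithmic gradient of a superharmonic function is due to Stein [15]; see [16] for statistical manifolds. Raising an information bound through the skewness of the score is in the spirit of Bhattacharyya [17]. Proposition 2 is a form of the Calogero–Sutherland identities [18], and uncertainty inequalities with the spectral gap subtracted are studied in [19]. The longer proofs are given in the Supplementary materials at the end of the paper.

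## 2. Elliptical Wishart distributions

This section presents the model and the moments of its score, followed by the geometric facts needed later.

For a symmetric matrix $A$, we write $|A|$ for the Frobenius norm, $\|A\|$ for the operator norm, and $A^\circ=A-p^{-1}\operatorname{tr}(A)I$. For random $A$, $\|A\|_{L^q}=(\mathbb E|A|^q)^{1/q}$. The constants $C,c>0$ are absolute unless stated otherwise.

### 2.1. Statistical model

Let $n>p\ge2$. The samples $S_1,\dots,S_K\in\mathcal S_p^{++}$ are independent, with density proportional to
$$\det(G)^{-n/2}\det(S)^{(n-p-1)/2}\,h(\operatorname{tr}(G^{-1}S)).$$
The generator $h$ is known. Set $u=-2h'/h$, $\psi(t)=tu(t)$ and
$$m=np,\qquad N=nK,\qquad\gamma=p/N,\qquad d=p(p+1)/2,\qquad d_0=d-1.$$
The following assumption gathers Assumptions 1–3 of [1] and holds throughout. It covers the Wishart distribution, where $u=1$, and the $t$-Wishart distribution, where $u(t)=(\nu+m)/(\nu+t)$.

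**Assumption 1.** *The function $u$ is continuous, positive and non-increasing on $[0,\infty)$. The function $\psi$ is non-decreasing, is strictly increasing while below its supremum, and satisfies $\sup\psi>m$.*

By [1, Propositions 4 and 7], the MLE $\widehat G$ is affine equivariant and is the unique solution of
$$\widehat G=\frac1N\sum_{k=1}^K u(\operatorname{tr}(\widehat G^{-1}S_k))\,S_k.\tag{2}$$

The stochastic representation recalled in [1] reads $G^{-1/2}S_kG^{-1/2}=Q_kV_k$. Here $V_k=W_k/\chi_k$, where $W_k$ is standard Wishart with $n$ degrees of freedom and $\chi_k=\operatorname{tr}W_k\sim\chi^2_m$ is independent of $V_k$. The scalar $Q_k$ is independent of $W_k$, with density proportional to $h(t)t^{m/2-1}$.

Put $\psi_k=\psi(Q_k)$. The derivative of the log-likelihood along $G^{1/2}e^{t\xi}G^{1/2}$ at $t=0$ is $\langle s,\xi\rangle$, where
$$s=\frac12\sum_k(\psi_kV_k-nI),\qquad \mathbb E s=0,\qquad\mathbb E\langle s,\xi\rangle^2=K\big(\alpha|\xi|^2+\beta(\operatorname{tr}\xi)^2\big).$$
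The numbers $\alpha,\beta$ are the coefficients of the Fisher metric. We set $Y=s^\circ$ and $\lambda=K\alpha$, so that $\mathbb E|Y|^2=\lambda d_0$.

Asymptotic statements concern arbitrary sequences of $(n,p,K,h)$ such that
$$p\to\infty,\qquad\gamma\to0.\tag{R}$$

**Proposition 1 (Moments of the score).** *Under* (R), *$\lambda=\frac N2(1+O(1/m))$ and*
$$\mathbb E\operatorname{tr}Y^3\sim\frac{Np^3}8,\qquad\mathbb E\operatorname{tr}Y^4\sim\frac{N^2p^3}8,\qquad\mathbb E\operatorname{tr}Y^6=O(N^3p^4),$$
$$\mathbb E|(Y^2)^\circ|^2\le(1+o(1))\frac{N^2p^3}{16}.$$

*Proof.* See Supplement A. ∎

### 2.2. Fisher information geometry

The error of an estimator $T$ is $X=\log(G^{-1/2}TG^{-1/2})$. The squared Fisher distance splits into a shape part and a scale part:
$$\delta^2=\delta_\circ^2+\delta_{\rm sc}^2,\qquad\delta_\circ^2=\alpha|X^\circ|^2,\qquad\delta^2_{\rm sc}=\frac{\alpha+p\beta}{p}(\operatorname{tr}X)^2.$$
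In particular, $K\delta_\circ^2=\lambda|X^\circ|^2$.

Riemannian gradients, Hessians and volumes below refer to the metric with $(\alpha,\beta)=(1,0)$. The tangent vector $G^{1/2}\xi G^{1/2}$ is identified with $\xi$. The symbols $\nabla$ and $\Delta$ denote the Euclidean gradient and Laplacian on symmetric matrices.

A function $f(X)$ is *spectral* if it depends only on the eigenvalues $x_i$ of $X$. Write $x_{ij}=x_i-x_j$. For diagonal $X$, eigenvalue perturbation shows that $t\mapsto f(\log(e^{X/2}e^{t\xi}e^{X/2}))$ has first derivative $\langle\nabla f(X),\xi\rangle$ at $0$, and second derivative
$$\sum_{i,j}\partial_i\partial_jf\;\xi_{ii}\xi_{jj}+\sum_{i<j}(\partial_if-\partial_jf)\coth(x_{ij}/2)\,\xi_{ij}^2.\tag{3}$$
This is the Riemannian Hessian of $f\circ\log$. The Euclidean Hessian of $f$ is given by (3) with $2/x_{ij}$ in place of $\coth(x_{ij}/2)$. All such formulas extend by continuity to repeated eigenvalues.

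Two spectral functions play a central role:
$$\ell(X)=\sum_{i<j}\log\frac{\sinh(x_{ij}/2)}{x_{ij}/2},\qquad\omega_R(X)=\sum_{i<j}\log\frac{\sin(\pi x_{ij}/R)}{\pi x_{ij}/R}.$$
The second is defined when $\max|x_{ij}|<R$. Both are smooth and have traceless gradients. The Riemannian volume at $e^X$ is $e^{\ell(X)}dX$ [20]. By (3), the Laplace–Beltrami operator acts on spectral functions as
$$\mathcal Lf=\Delta f+\langle\nabla\ell,\nabla f\rangle.$$
The function $\frac12\coth(x/2)-1/x$ is odd, bounded and Lipschitz. Hence $\ell$ has a bounded Hessian and
$$|\nabla\ell(X)|\le C\min(p^{3/2},\,p|X^\circ|).\tag{4}$$

**Proposition 2 (Two differential identities).** *Let $B=p(p^2-1)/12$. Then*
$$2\Delta\ell+|\nabla\ell|^2=B+v,\qquad2\Delta\omega_R+|\nabla\omega_R|^2=-\frac{4\pi^2}{R^2}B-v_R,$$
*where*
$$v=2\sum_{i<j}\Big(\frac1{x_{ij}^2}-\frac1{4\sinh^2(x_{ij}/2)}\Big)\in\Big[0,\frac{p^2}{12}\Big],\qquad v_R=2\sum_{i<j}\Big(\frac{(\pi/R)^2}{\sin^2(\pi x_{ij}/R)}-\frac1{x_{ij}^2}\Big)\ge0.$$

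*Proof.* Let $\varphi(x)=\log(\sinh(ax)/(ax))$ and $f=\sum_{i<j}\varphi(x_{ij})$. Put $c_i=\sum_{j\ne i}a\coth(ax_{ij})$ and $e_i=\sum_{j\ne i}1/x_{ij}$. Then $\partial_if=c_i-e_i$ and $\Delta f=\sum_i(\partial_i^2f+e_i\partial_if)$, so
$$2\Delta f+|\nabla f|^2=4\sum_{i<j}\varphi''(x_{ij})+\sum_i(c_i^2-e_i^2).$$
For three distinct indices, the cyclic sum of $\coth(ax_{ij})\coth(ax_{ik})$ is $1$, and that of $1/(x_{ij}x_{ik})$ is $0$. Therefore
$$\sum_i(c_i^2-e_i^2)=2a^2\Big[\binom p2+\binom p3\Big]-2\sum_{i<j}\varphi''(x_{ij}).$$
The total is $4a^2B+2\sum_{i<j}\varphi''(x_{ij})$. Take $a=1/2$ and $a=\mathrm i\pi/R$. ∎

## 3. Lower bounds for arbitrary estimators

We first derive an exact formula for the Bayes risk and construct a suitable prior. Together they give the finite-sample bound. Estimating the remainder in the formula then gives the second-order term. For $0<R\le\infty$, let
$$\Theta_R=\{G\in\mathcal S_p^{++}:\operatorname{cond}(G)\le e^R\}.$$

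### 3.1. Bayes risk and least favourable prior

A *prior* here has a density, with respect to the Riemannian volume, that is the square of a smooth compactly supported function. Let $b=b(G)$ be the gradient of its log-density and let $J=\mathbb E|b^\circ|^2$. The score $s$ is independent of $G$, and hence of $b$.

**Proposition 3 (Bayes risk identity).** *Consider any prior and any estimator with $\mathbb E|X^\circ|^2<\infty$. If $f$ is a $C^2$ spectral function with bounded Hessian and $\nabla f(X)\in L^2$, then*
$$\mathbb E\langle s+b,\nabla f(X)\rangle=\mathbb E\,\mathcal Lf(X).\tag{5}$$
*Moreover, with $\varepsilon=Y+b^\circ-\nabla\ell(X)-\lambda X^\circ$,*
$$K\,\mathbb E\delta_\circ^2=d_0+\lambda^{-1}\big(\mathbb E|\varepsilon|^2+\mathbb E\,v(X)+B-J\big).\tag{6}$$

*Proof.* Fix the data. Along $G^{1/2}e^{t\xi}G^{1/2}$, the error has the eigenvalues of $\log(e^{X/2}e^{-t\xi}e^{X/2})$. Thus $G\mapsto f(X)$ has gradient $-\nabla f(X)$ and Laplacian $\mathcal Lf(X)$. Integrate by parts against the product of the prior and the likelihood, which is $C^1$ with compact support. Integrating over the data gives (5).

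Let $\tau=Y+b^\circ-\nabla\ell(X)$. Equation (5) with $f=\ell$, together with Proposition 2, gives
$$\mathbb E|\tau|^2=\lambda d_0+J-\mathbb E\big[2\Delta\ell+|\nabla\ell|^2\big]=\lambda d_0+J-B-\mathbb E\,v(X).$$
With $f=|X^\circ|^2/2$, it gives $\mathbb E\langle\tau,X^\circ\rangle=d_0$. Expanding $\mathbb E|\tau-\lambda X^\circ|^2$ proves (6). ∎

**Remark 1.** For the MLE, $(X,s)$ is independent of $G$ and its law is invariant under orthogonal conjugation. If $f$ depends only on $X^\circ$, then $\mathbb E\nabla f(X)=0$, so $b$ drops out of (5). For such $f$, (5) therefore holds at each fixed $G$ with $b=0$, and (6) follows with $b=0$ and $J=0$.

By (6), a good prior is one with small $J$. We use one whose log-eigenvalues, wrapped on a circle of length $R$, follow a truncated circular orthogonal ensemble [21].

**Proposition 4 (Circular prior).** *For each $p\ge2$ and $0<R<\infty$, there is a prior supported in $\Theta_R$ such that*
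$$J\le\Big(1+\frac{4\pi^2}{R^2}\Big)B+\frac{Cp^{8/3}}{R^2}+\bar v,\qquad\frac1p\,\mathbb E(\operatorname{tr}b)^2\le\frac{Cp^{8/3}}{R^2}.$$
*Here $0\le\bar v\le p^2/12$, and $\bar v\to0$ as $R\to\infty$ with $p$ fixed.*

*Proof.* See Supplement B. ∎

### 3.2. Finite-sample minimax bound

The first main result states that (1) holds in the minimax sense, whatever the bias.

**Proposition 5 (Minimax intrinsic Cramér-Rao bound).** *For all $n>p\ge2$, all $K\ge1$ and every estimator $T$,*
$$\sup_G\mathbb E_G\,\delta^2(T,G)\ge\frac{p(p+1)}{2K},\qquad\sup_G\mathbb E_G\,\delta_\circ^2(T,G)\ge\frac{d_0}K.$$

*Proof.* We may assume that the supremum under consideration is finite. Use the prior of Proposition 4. By (6),
$$K\,\mathbb E\delta^2_\circ\ge d_0-(J-B)/\lambda,$$
and $\limsup_{R\to\infty}J\le B$. This proves the second inequality.

For the scale, apply (5) to $f=(\operatorname{tr}X)^2/(2p)$, for which $\mathcal Lf=1$. Let $\lambda'=\mathbb E(\operatorname{tr}s)^2/p=K(\alpha+p\beta)$, which is positive because $\psi_1$ is not constant. The Cauchy–Schwarz inequality gives
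$$K\,\mathbb E\delta^2_{\rm sc}\ge\frac{\lambda'}{\lambda'+Cp^{8/3}/R^2}.\tag{7}$$
Add the two Bayes risks and let $R\to\infty$. ∎

**Remark 2.** In Euclidean space, the Fisher information of a prior can be made arbitrarily small. Here every prior has $J\ge B$, because $\mathbb E|b^\circ-\nabla\ell(X)|^2=J-B-\mathbb E\,v(X)$ for a constant estimator. Proposition 5 holds because curvature repays this cost in full. This depends on the geometry of real matrices: the computation of Proposition 2 yields $v=0$ for complex Hermitian matrices and $v<0$ for quaternionic ones.

### 3.3. Second-order lower bound

The remainder $\varepsilon$ could be negligible only if the score were almost proportional to the error. The skewness of the score rules this out.

**Proposition 6 (Cost of skewness).** *Under* (R), *consider any priors with $J=O(p^3)$ and any estimators with $\mathbb E|X^\circ|^2<\infty$. Then*
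$$\mathbb E|\varepsilon|^2\ge(1-o(1))\,p^3/16.$$
*The same holds in the setting of Remark 1.*

*Proof.* See Supplement C. ∎

## 4. Maximum likelihood estimator and its correction

We now turn to upper bounds. We compute the risk of the MLE and then reduce it by moving its eigenvalues.

### 4.1. Second-order risk of the maximum likelihood estimator

The next expansion needs no smoothness beyond Assumption 1. It also remains valid when the information on the scale is arbitrarily small.

**Proposition 7 (Expansion and risk of the MLE).** *Assume* (R) *and $K=o(np^3)$. The error $X$ of the MLE satisfies*
$$\big\|\lambda X^\circ-Y+N^{-1}(Y^2)^\circ\big\|_{L^2}=o(p^{3/2}),\qquad\mathbb E\|X^\circ\|\to0.\tag{8}$$
*Its risk does not depend on $G$, and*
$$K\,\mathbb E\,\delta_\circ^2(\widehat G,G)=d_0\Big(1+\frac7{12}\gamma+o(\gamma)\Big).$$

*Proof.* Statement (8) is proved in Supplement D. With Proposition 1 and (4), it gives $\|X^\circ\|_{L^2}=O(p/\sqrt N)$ and $\|\nabla\ell(X)\|_{L^2}=o(p^{3/2})$. In the setting of Remark 1, we thus have $\varepsilon=N^{-1}(Y^2)^\circ+o(p^{3/2})$ in $L^2$. Propositions 1 and 6 then give $\mathbb E|\varepsilon|^2\sim p^3/16$. Conclude with (6), using
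$$B\sim\frac{p^3}{12},\qquad\frac{p^3}{\lambda d_0}\sim4\gamma.\tag{9}$$
∎

### 4.2. A corrected estimator

For $R<\infty$, fix $R<R_1<R'<\infty$. Choose a smooth odd function $g$, bounded and with bounded derivative, such that
$$g(x)=\frac\pi{R'}\cot\frac{\pi x}{R'}-\frac12\coth\frac x2\qquad\text{for }0<|x|\le R_1.$$
For $R=\infty$, take $R_1=R'=\infty$ and $g(x)=1/x-\frac12\coth(x/2)$. In both cases $g(0)=0$.

> **Algorithm 1. Elliptical Wishart MLE with eigenvalue correction**
>
> **Input:** samples $\{S_k\}_{k=1}^K$, degrees of freedom $n$, functions $u$ and $g$.
>
> 1. Solve (2) and write $\widehat G=O\operatorname{diag}(e^{\hat x_i})O^\top$ with $O$ orthogonal.
> 2. Set $\tilde x_i=\hat x_i+\dfrac1{K\alpha}\sum_{j}g(\hat x_i-\hat x_j)$.
>
> **Return:** $\widetilde G=O\operatorname{diag}(e^{\tilde x_i})O^\top$.

**Proposition 8 (Uniform gain over the MLE).** *Assume* (R) *and $K=o(np^3)$. Uniformly over $G\in\Theta_R$,*
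$$K\,\mathbb E_G\delta_\circ^2(\widetilde G,G)\le K\,\mathbb E_G\delta_\circ^2(\widehat G,G)-d_0\gamma\Big(\frac13+\frac{4\pi^2}{3R'^2}-o(1)\Big).$$

*Proof.* See Supplement E. ∎

## 5. Performance analysis

The bounds of Sections 3 and 4 match, which gives the second main result. Define
$$\Gamma(R)=\frac14-\frac{4\pi^2}{3R^2},\qquad\Gamma(\infty)=\frac14.$$

**Proposition 9 (Exact second-order minimax risk).** *Fix $0<R\le\infty$. Under* (R) *and $K=o(np^3)$,*
$$\inf_T\ \sup_{G\in\Theta_R}\mathbb E_G\,\delta_\circ^2(T,G)=\frac{d_0}K\big(1+\Gamma(R)\,\gamma+o(\gamma)\big).$$
*The lower bound does not require $K=o(np^3)$.*

*Proof.* For $R<\infty$, insert Propositions 4 and 6 into (6). Every estimator then has Bayes risk satisfying
$$K\,\mathbb E\delta_\circ^2\ge d_0+\frac{p^3}\lambda\Big(\frac1{16}-\frac{\pi^2}{3R^2}-o(1)\Big).$$
By (9), this is the lower bound. The case $R=\infty$ follows by taking arbitrarily large finite $R$.

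Propositions 7 and 8 give the upper bound with coefficient $\frac7{12}-\frac13-\frac{4\pi^2}{3R'^2}=\Gamma(R')$. When $R<\infty$, let $R'$ decrease to $R$. ∎

For the two main examples, the result extends to the full Fisher distance.

**Proposition 10 (Wishart and $t$-Wishart distributions).** *Fix $0<R\le\infty$ and assume* (R). *Consider either the Wishart distribution, or $t$-Wishart distributions with $\nu\ge1$ and $N\log p=o(p^3)$. Then*
$$\inf_T\ \sup_{G\in\Theta_R}\mathbb E_G\,\delta^2(T,G)=\frac{p(p+1)}{2K}\big(1+\Gamma(R)\,\gamma+o(\gamma)\big).$$

*Proof.* See Supplement F. ∎

The coefficient $\Gamma(\log\kappa)$ vanishes at
$$\kappa_*=e^{4\pi/\sqrt3}\approx1415.$$
If $\kappa<\kappa_*$, some estimator eventually has risk below the Cramér-Rao value at *every* center of condition number at most $\kappa$. If $\kappa>\kappa_*$, eventually no estimator does. Table 1 gives some values. The simulations of [1] use $\kappa=10$.

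| | MLE | $\kappa=\infty$ | $\kappa=10^4$ | $\kappa=\kappa_*$ | $\kappa=100$ | $\kappa=10$ |
|---|---|---|---|---|---|---|
| coefficient of $\gamma$ | $7/12$ | $1/4$ | $0.095$ | $0$ | $-0.37$ | $-2.23$ |

*Table 1: Relative excess of the shape risk over $d_0/K$, for the MLE and for the minimax risk under $\operatorname{cond}(G)\le\kappa$.*

With no information on the center, Algorithm 1 removes $4/7$ of the excess shape risk of the MLE. No estimator can remove more in the worst case.

**Remark 3.** Proposition 5 is non-asymptotic, whereas Table 1 lists limits under (R). Our results do not decide the boundary case $\kappa=\kappa_*$, nor do they give the exact risk when $\gamma$ stays bounded away from zero.

## Supplementary materials

We repeatedly use the fact that an $L$-Lipschitz scalar function, applied to symmetric matrices, is $L$-Lipschitz for the Frobenius norm.

### A. Proof of Proposition 1

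Let $\phi(z)=\psi(e^z)$ and let $\varrho$ be the density of $\log Q_1$. Since $\psi$ is non-decreasing and $u$ is non-increasing, $\phi$ is locally Lipschitz and
$$0\le\phi'\le\phi\quad\text{a.e.},\qquad\varrho'/\varrho=(m-\phi)/2.\tag{10}$$
If $\mathbb E\phi^r<\infty$, then $\phi^r\varrho$ tends to zero along some sequences going to $\pm\infty$. Integrating by parts between such points gives $\mathbb E\phi=m$ and $\mathbb E\phi^{r+1}\le(m+2r)\mathbb E\phi^r$. By induction and Jensen's inequality,
$$m^r\le\mathbb E\psi_1^r\le\mathbb E\chi_1^r\qquad(r\in\mathbb N).\tag{11}$$
The Chernoff bound for $\chi^2_m$ therefore applies, and $\mathbb P(\psi_1>2m)\le e^{-cm}$. Likewise, $\mathbb E(\phi-m)^6=10\,\mathbb E[(\phi-m)^4\phi']$, so Hölder's inequality gives $\|\psi_1-m\|_{L^6}\le C\sqrt m$.

Second and third moments add over independent centered summands. Writing $W_1$ as a sum of $n$ Gaussian rank-one matrices gives
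$$\mathbb E|W_1^\circ|^2=2nd_0,\qquad\mathbb E\operatorname{tr}(W_1^\circ)^3=n(p-1)(p-2)(p+2)(p+4)/p.$$
For $r=2,3$, we also have
$$\mathbb E\operatorname{tr}Y^r=2^{-r}K\,\frac{\mathbb E\psi_1^r}{\mathbb E\chi_1^r}\,\mathbb E\operatorname{tr}(W_1^\circ)^r.$$
The ratio is $1+O(1/m)$ by (11). This proves the claims on $\lambda$ and $\mathbb E\operatorname{tr}Y^3$.

Let $Y'=\frac12(\sum_kW_k-NI)$. Under (R), the classical Wishart moments are those of the semicircle law [22]:
$$\mathbb E\operatorname{tr}(2Y')^4\sim2p(Np)^2,\qquad\mathbb E\operatorname{tr}(2Y')^6\sim5p(Np)^3.$$
Moreover,
$$Y-Y'=\frac12\sum_k\big[(\psi_k-\chi_k)V_k-(\psi_k-m)I/p\big].$$
The summands are independent and centered. Since $|V_k|\le1$, their $L^6$ norm is at most $C\sqrt m$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\|Y-Y'\|_{L^6}\le C\sqrt{Np}$.

For $q=4,6$, this is negligible compared with $(\mathbb E\operatorname{tr}Y'^q)^{1/q}\asymp p^{1/q}\sqrt{Np}$. The fourth and sixth moments thus transfer to $Y$. Finally,
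$$\mathbb E|(Y^2)^\circ|^2=\mathbb E\operatorname{tr}Y^4-\frac{\mathbb E|Y|^4}p\le\mathbb E\operatorname{tr}Y^4-\frac{(\lambda d_0)^2}p\sim\frac{N^2p^3}{16}.\qquad∎$$

### B. Proof of Proposition 4

Let $\mathbb P_0$ have Lebesgue density proportional to $e^{\omega_R(\Lambda)}$ on the symmetric matrices with $\|\Lambda\|<R/2$. After including the Vandermonde factor, the unordered eigenvalues $x_j$ have density proportional to $\prod_{i<j}|\sin(\pi x_{ij}/R)|$. This law is invariant under common translations modulo $R$, so each $x_j$ is uniform.

Put $t_j=\pi x_j/R$ and $U=\sum_j(\cos t_j)^{-3/4}$. Then $\mathbb E_0U=C_1p$ for an absolute constant $C_1$. Fix a smooth function $\zeta_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\zeta=\zeta_0(U/(2C_1p))$. This function is smooth with compact support, and $\mathbb E_0\zeta^2\ge1/2$ by Markov's inequality.

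For $|y|<\pi$, we have $\sin^{-2}y-y^{-2}\le C(\pi-|y|)^{-2}$. Also $\pi-|t_i-t_j|\ge\cos t_i+\cos t_j$. On the support of $\zeta$, where $U\le4C_1p$, it follows that
$$R^2v_R\le C\Big(\sum_j\frac1{\cos t_j}\Big)^2\le CU^{8/3}\le Cp^{8/3},$$
$$R^2|\nabla\zeta|^2\le\frac C{p^2}\sum_j(\cos t_j)^{-7/2}\le\frac{CU^{14/3}}{p^2}\le Cp^{8/3}.$$

Take $G=e^\Lambda$, where $\Lambda$ has density $q\propto\zeta^2e^{\omega_R}$. Then $G\in\Theta_R$. Integration by parts and Proposition 2 give
$$\mathbb E|\nabla\log q|^2=\frac{\mathbb E_0\big[4|\nabla\zeta|^2-\zeta^2(2\Delta\omega_R+|\nabla\omega_R|^2)\big]}{\mathbb E_0\zeta^2}\le\frac{4\pi^2B+Cp^{8/3}}{R^2}.$$
The Riemannian density of $G$ is $qe^{-\ell}$, so $b=\nabla\log q-\nabla\ell$. A second integration by parts gives
$$J\le\mathbb E|b|^2=\mathbb E|\nabla\log q|^2+B+\bar v,\qquad\bar v=\mathbb E\,v(\Lambda).$$
The law of $\Lambda/R$ does not depend on $R$, and its eigenvalues are almost surely distinct. Hence $\bar v\to0$ as $R\to\infty$, by dominated convergence.

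Finally, $\operatorname{tr}b=2\operatorname{tr}(\nabla\zeta)/\zeta$, so $\mathbb E(\operatorname{tr}b)^2/p\le8\,\mathbb E_0|\nabla\zeta|^2$. ∎

### C. Proof of Proposition 6

We may assume $\mathbb E|\varepsilon|^2\le p^3$. Write
$$Z=\lambda X^\circ=Y+D,\qquad D=b^\circ-\nabla\ell(X)-\varepsilon.$$
By (4), $\|D\|_{L^2}=O(p^{3/2})$, and hence $\|Z\|_{L^2}=O(p\sqrt N)$. Using (4) again,
$$\|\nabla\ell(X)\|_{L^2}=O(\sqrt\gamma\,p^{3/2}).\tag{12}$$

Set $r=N\gamma^{1/4}$ and define
$$f_2(z)=z^2-(|z|-r)_+^2,\qquad f_3(z)=zf_2(z).$$
Both functions are $C^1$. The function $f_2$ is $2r$-Lipschitz and $f_3'$ is $6r$-Lipschitz. Let $F'=f_2$ and $f(X)=\lambda^{-1}\operatorname{tr}F(\lambda X^\circ)$, so that $\nabla f=f_2(Z)^\circ$. Equation (5) becomes
$$\mathbb E\big[\operatorname{tr}f_3(Z)+\langle\varepsilon,f_2(Z)\rangle\big]=\mathbb E\,\Delta f.\tag{13}$$

*The right side of (13).* In terms of the eigenvalues $z_i$ of $Z$,
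$$\Delta f=\lambda\Big[(1-1/p)\sum_if_2'(z_i)+\sum_{i<j}\frac{f_2(z_i)-f_2(z_j)}{z_i-z_j}\Big].$$
The term $z^2$ in $f_2$ contributes zero because $\operatorname{tr}Z=0$. Thus $|\Delta f|\le2\lambda p\sum_i(|z_i|-r)_+$. With the eigenvalues $y_i$ of $Y$ listed in the same order as the $z_i$,
$$(|z_i|-r)_+\le Cy_i^6/r^5+C(z_i-y_i)^2/r.$$
The Hoffman–Wielandt inequality and Proposition 1 give
$$\mathbb E|\Delta f|=O\big(Np\,(N^3p^4/r^5+p^3/r)\big)=O(\gamma^{3/4}Np^3).$$

*The left side of (13).* By the Lipschitz bounds, the integrand equals
$$\operatorname{tr}f_3(Y)+\langle f_3'(Y),D\rangle+\langle f_2(Y),\varepsilon\rangle+O\big(r|D|^2+r|D||\varepsilon|\big).$$
The remainder has expectation $O(\gamma^{1/4}Np^3)$. In addition,
$$|f_3(y)-y^3|\le y^6/r^3,\qquad|f_3'(y)-3y^2|+|f_2(y)-y^2|\le C|y|^3/r.$$
By the sixth moment bound, replacing $f_3,f_3',f_2$ with $y^3,3y^2,y^2$ also costs $O(\gamma^{1/4}Np^3)$. Therefore
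$$\mathbb E\operatorname{tr}Y^3+\mathbb E\langle Y^2,\,3b^\circ-3\nabla\ell(X)-2\varepsilon\rangle=o(Np^3).$$

The term with $b^\circ$ vanishes, since $b$ is independent of $Y$ and $\mathbb EY^2$ is a multiple of $I$. The term with $\nabla\ell$ is $o(Np^3)$ by (12). Since $\varepsilon$ is traceless, Proposition 1 yields
$$(1+o(1))\frac{Np^3}8=2\,\mathbb E\langle(Y^2)^\circ,\varepsilon\rangle\le(1+o(1))\frac{Np^{3/2}}2\,\|\varepsilon\|_{L^2}.\qquad∎$$

### D. Proof of (8)

By equivariance, take $G=I$. Fix $\eta>0$ below a small absolute constant. The constants $C$ do not depend on $\eta$. Call an event *overwhelming* if its complement eventually has probability at most $e^{-c_\eta n}$. Since $K\le n^4$ eventually, union bounds over $k$ preserve this property. The standard concentration and net estimates used below can be found in [23].

**Step 1: fitting the scale.** Let $H(t)=\sum_k(\psi(Q_ke^{-t})-m)$. By Assumption 1, $H$ is non-increasing and has a root $\theta$. The root is unique, because at a root at least one value of $\psi$ is below $\sup\psi$. Put $\bar\psi_k=\psi(Q_ke^{-\theta})$.

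The likelihood ratio of $(Q_k)$ between the scales $e^t$ and $1$ is $\exp(\frac12\int_0^tH)$. Suppose that $\psi_k\le2m$ and $\bar\psi_k>7m$ for some $k$. By (10), $\psi(Q_ke^{-t})<6m$ for $t\ge-1$, so $\theta<-1$. For $t\in[-1,0]$, it follows that
$$H(t)=\sum_l\big(\psi(Q_le^{-t})-\bar\psi_l\big)\le-m.$$
The likelihood ratio at $t=-1$ is then at least $e^{m/2}$, which has probability at most $e^{-m/2}$. Hence the event
$$\Omega_1=\{\psi_k\le7m\text{ and }\bar\psi_k\le7m\text{ for all }k\}$$
is overwhelming. It depends only on $(Q_k)$.

Each difference $\psi_k-\bar\psi_k$ has the sign of $\theta$, so $\theta H(0)\ge0$. On $\Omega_1$, each has size at most $7m|\theta|$ by (10), whence
$$\sum_k(\psi_k-\bar\psi_k)^2\le7m\,\theta H(0).$$
As a function of $(\log Q_k)$, $\theta$ is monotone and translation equivariant. It is therefore Lipschitz, with $\sum_k\partial_k\theta=1$. Integration by parts against the log-concave density $\varrho$ gives $\mathbb E[\theta H(0)]=2$.

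Define
$$\bar\Sigma=\frac1N\sum_k\bar\psi_kV_k,\qquad M=\frac{2Y}N=\frac1N\sum_k\psi_kV_k^\circ.$$
The $V_k^\circ$ are centered, independent of each other and of $(Q_k)$, and satisfy $\mathbb E|V_k^\circ|^2\le2/n$. Consequently,
$$\mathbb E\big[1_{\Omega_1}|\bar\Sigma^\circ-M|^2\big]\le28p/N^2.\tag{14}$$

**Step 2: a good event.** Overwhelmingly, $|\chi_k/m-1|\le\eta$ and $\|W_k\|\le9n$ for all $k$. In that case $|V_k|^2\le18/p$.

Condition on $(Q_k)$ in $\Omega_1$. For a unit vector $x$, the quantity $(Nm)^{-1}\sum_k\bar\psi_kx^\top W_kx$ is a weighted average of independent $\chi_1^2$ variables, with weights at most $7/N$. Bernstein's inequality and a $1/4$-net $\mathcal N$ of the sphere, of size at most $9^p$, show that $\|\bar\Sigma-I\|\le C\eta$ overwhelmingly.

Define $\mathcal V a=\sum_ka_kV_k^\circ$ for $a\in\mathbb R^K$, and $\mu=(p/K)\|\mathcal V\|^2$. We claim that
$$\mu\le\eta\ \text{ overwhelmingly},\qquad\|\mu\|_{L^4}=o(\sqrt\gamma).\tag{15}$$

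For the first claim, note that $|\mathcal Va|\le\sqrt p\,\|\sum_k(a_k/\chi_k)(W_k-nI)\|$. On the preceding events, this implies
$$\mu\le\frac{16}N\max_{x\in\mathcal N}\sum_k\min\Big(\frac{(x^\top W_kx-n)^2}n,\ 64n\Big).$$
For fixed $x$, the summands are independent and sub-exponential with an absolute constant. The right side thus exceeds $\eta$ with probability at most $9^pe^{CK-c\eta N}$. This suffices, because $p$ and $K$ are $o(N)$.

For the second claim, write $\mathcal V\mathcal V^*=\sum_kP_k$, where $P_k=V_k^\circ\otimes V_k^\circ$ acts on traceless symmetric matrices. Orthogonal conjugation acts irreducibly on this space, so $\mathbb EP_k$ and $\mathbb EP_k^2$ are scalar. Moment equivalence for Gaussian polynomials gives $\mathbb E|V_k^\circ|^8\le m^{-8}\mathbb E|W_k^\circ|^8\le C/n^4$. With $\tilde P_k=P_k-\mathbb EP_k$, we obtain $\|\mathbb EP_k\|\le C/(np^2)$ and
$$\mathbb E\operatorname{tr}\Big(\sum_k\tilde P_k\Big)^4\le K\,\mathbb E\operatorname{tr}\tilde P_1^4+3K^2\operatorname{tr}\big[(\mathbb E\tilde P_1^2)^2\big]\le\frac C{n^4}\Big(K+\frac{K^2}{p^2}\Big).$$
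Since $K\le1/\gamma$, it follows that
$$\|\mu\|_{L^4}\le C\Big(\frac1m+\gamma K^{1/4}+\gamma\sqrt{\frac Kp}\Big)\le C\sqrt\gamma\Big(\sqrt{\frac K{np^3}}+\gamma^{1/4}+\frac1{\sqrt n}\Big).$$
This proves (15). Let $\Omega$ be the intersection of the overwhelming events above.

**Step 3: locating the MLE.** Work on $\Omega$. Let $A$ be traceless and symmetric with $|A|\le\sqrt p/10$, and set $a_k=\langle A,V_k\rangle$. Then $|a_k|\le\sqrt{18/p}\,|A|\le1/2$. Define
$$\hat\psi_k=\psi\big(Q_ke^{-\theta-t}(1+a_k)\big),\qquad w_k=\frac{\hat\psi_k}{1+a_k},\qquad\Sigma(A)=\frac1N\sum_kw_kV_k,$$
where $t$ is the unique solution of $\sum_k\hat\psi_k=Km$. This $t$ depends continuously on $A$ and lies between the extreme values of $\log(1+a_k)$. By (10), $|\log(w_k/\bar\psi_k)|\le C|A|/\sqrt p$. Thus
$$e^{-C|A|/\sqrt p}\,\bar\Sigma\preceq\Sigma(A)\preceq e^{C|A|/\sqrt p}\,\bar\Sigma.\tag{16}$$

Let $z_k=\log(1+a_k)-t$ and $e_k=\hat\psi_k-\bar\psi_k$. Then $e_k$ has the sign of $z_k$, $|e_k|\le Cm|z_k|$, and $\sum_ke_k=0$. In Euclidean norms,
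$$|e|^2\le Cm\sum_ke_kz_k=Cm\sum_ke_k\log(1+a_k)\le Cm|e||a|.$$
Hence $|w-\bar\psi|\le Cm|a|\le Cm\|\mathcal V\||A|$, and
$$|\Sigma(A)^\circ-\bar\Sigma^\circ|\le C\mu|A|.\tag{17}$$
By (16), the spectrum of $\Sigma(A)$ lies in $[1/C,C]$, where inversion is Lipschitz. Therefore
$$|(\Sigma(A)^{-1})^\circ|\le C|\Sigma(A)^\circ|\le C|\bar\Sigma^\circ|+C\mu|A|\le C\eta\sqrt p.\tag{18}$$

For small $\eta$, Brouwer's theorem gives a matrix $A$ with $A=(\Sigma(A)^{-1})^\circ$. Write $\Sigma=\Sigma(A)$ and $\Sigma^{-1}=\sigma I+A$. We have both
$$p=\operatorname{tr}(\Sigma^{-1}\Sigma)=\frac1N\sum_kw_k(\sigma+a_k)\qquad\text{and}\qquad p=\frac1N\sum_kw_k(1+a_k),$$
so $\sigma=1$. Substitution shows that $e^{\theta+t}\Sigma$ solves (2). It is therefore the MLE.

By (18), $|A|\le C|\bar\Sigma^\circ|\le C\eta\sqrt p$. Then (16) and (17) give, on $\Omega$,
$$\|\Sigma-I\|\le C\eta,\qquad\|X^\circ\|\le C\eta,\qquad|\Sigma^\circ-M|\le C\big(\mu|M|+|\bar\Sigma^\circ-M|\big).\tag{19}$$

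**Step 4: taking logarithms.** Let $\bar w=\operatorname{tr}\Sigma/p$. The relation $p=p\bar w+\langle A,\Sigma^\circ\rangle$ and (18) give $|\bar w-1|\le C|\Sigma^\circ|^2/p$.

The function $L(y)=\log(1+\max(y,-1/2))$ is Lipschitz and satisfies $|L(y)-y+y^2/2|\le C|y|^3$ on $\mathbb R$. On $\Omega$, we have $X^\circ=L(\Sigma^\circ/\bar w)^\circ$, so
$$\big|X^\circ-M+\tfrac12(M^2)^\circ\big|\le C\big(|\Sigma^\circ-M|+|\Sigma^\circ|^3/p+|M^3|\big).$$
The middle term can be dropped. If $|\Sigma^\circ|\le2|M|$, it is at most $8|M^3|$. Otherwise it is at most $2|\Sigma^\circ-M|$, because $|\Sigma^\circ|^2\le p$.

By (14), (15), (19) and Proposition 1,
$$N\,\big\|1_\Omega\big(X^\circ-M+\tfrac12(M^2)^\circ\big)\big\|_{L^2}\le o(\sqrt\gamma)\,p\sqrt N+C\sqrt p+O(\sqrt\gamma\,p^{3/2})=o(p^{3/2}).$$
Replacing $2\lambda/N$ by $1$ in the terms involving $M$ costs $O(p\sqrt N/m)=O(\sqrt{K/n})=o(p^{3/2})$. This proves the expansion on $\Omega$.

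It remains to treat $\Omega^c$. By (2), $\widehat G$ is a positive combination of the $W_k$, so
$$\|X^\circ\|\le\max_k\log\operatorname{cond}(W_k)\le\max_k\,(p\log\chi_k-\log\det W_k).$$
Each determinant is a product of independent chi-squared variables. Thus $|X^\circ|$ has moments bounded by powers of $n$, and so does $|Y|$. By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ tends to zero. Finally, $\mathbb E\|X^\circ\|\le C\eta+o(1)$, and $\eta$ is arbitrarily small. ∎

### E. Proof of Proposition 8

Constants may now depend on $g$. Let $\Phi=\sum_{i<j}\varphi(x_{ij})$, where $\varphi'=g$ and $\varphi(0)=0$, and let $\Psi=\Phi\circ\log$. The estimator $\widetilde G$ is the endpoint of the geodesic from $\widehat G$ with velocity $\lambda^{-1}\operatorname{grad}\Psi(\widehat G)$.

We have $|\partial_i\Phi|\le Cp$ and $|\partial_i\Phi-\partial_j\Phi|\le Cp\min(1,|x_{ij}|)$. The matrix $(\partial_i\partial_j\Phi)$ has norm at most $Cp$. By (3), the Riemannian Hessian of $\Psi$ has norm at most $Cp$. In particular, $|\nabla\Phi|^2$ and $|\mathcal L\Phi|$ are at most $Cp^3$ everywhere.

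Let $X$ and $\tilde X$ be the errors of $\widehat G$ and $\widetilde G$, and let $\hat\Lambda=\log\widehat G$. By (3), the function $T\mapsto\delta_\circ^2(T,G)/\alpha$ has Hessian at most $2(1+\|X_T^\circ\|)$, where $X_T$ is the error of $T$. Along the geodesic, the determinant is constant and $e^{-C\gamma}\widehat G\preceq T\preceq e^{C\gamma}\widehat G$. Taylor's formula therefore gives
$$\lambda^2|\tilde X^\circ|^2\le\lambda^2|X^\circ|^2+2\lambda\,\frac d{dt}\Big|_{t=1}\Psi(G^{1/2}e^{tX}G^{1/2})+(1+\|X^\circ\|+C\gamma)\,|\nabla\Phi(\hat\Lambda)|^2.\tag{20}$$

To evaluate the middle term, average over the orthogonal group:
$$\bar\Phi(X)=\int\Psi(G^{1/2}Oe^XO^\top G^{1/2})\,dO.$$
This function is spectral and depends only on $X^\circ$, so $\nabla\bar\Phi(0)=0$. The function $\bar\Phi\circ\log$ is an average of compositions of $\Psi$ with isometries, so its Riemannian Hessian has norm at most $Cp$. By (3), the same bound holds for the Euclidean Hessian of $\bar\Phi$. Hence
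$$\|\nabla\bar\Phi(X)\|_{L^2}\le Cp\,\|X^\circ\|_{L^2}=o(p^{3/2}).$$

The law of $X$ is invariant under conjugation. The middle term of (20) thus has expectation $2\lambda\,\mathbb E\langle X^\circ,\nabla\bar\Phi(X)\rangle$, and $\mathbb E\mathcal L\bar\Phi(X)=\mathbb E\mathcal L\Phi(\hat\Lambda)$. By (8), $\|Y-\lambda X^\circ\|_{L^2}=O(p^{3/2})$. Remark 1 now gives
$$\lambda\,\mathbb E\langle X^\circ,\nabla\bar\Phi(X)\rangle=\mathbb E\langle Y,\nabla\bar\Phi(X)\rangle+o(p^3)=\mathbb E\,\mathcal L\Phi(\hat\Lambda)+o(p^3).$$
Since $\mathbb E\|X^\circ\|\to0$, we conclude that, uniformly in $G$,
$$\lambda^2\,\mathbb E|\tilde X^\circ|^2\le\lambda^2\,\mathbb E|X^\circ|^2+\mathbb E\big[(2\mathcal L\Phi+|\nabla\Phi|^2)(\hat\Lambda)\big]+o(p^3).\tag{21}$$

For $G\in\Theta_R$, we have $\log\operatorname{cond}(\widehat G)\le R+2\|X^\circ\|$. So $\log\operatorname{cond}(\widehat G)<R_1$ with probability tending to one uniformly, and always if $R=\infty$. In that region $\Phi=\omega_{R'}-\ell$, with the convention $\omega_\infty=0$. Proposition 2 gives
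$$2\mathcal L\Phi+|\nabla\Phi|^2=\big(2\Delta\omega_{R'}+|\nabla\omega_{R'}|^2\big)-\big(2\Delta\ell+|\nabla\ell|^2\big)\le-\Big(1+\frac{4\pi^2}{R'^2}\Big)B.$$
The complementary event contributes $o(p^3)$ to (21). Divide by $\lambda$ and use (9). ∎

### F. Proof of Proposition 10

An estimator can be rescaled to have any prescribed determinant without changing its shape loss. We use the classical estimate $\operatorname{var}(\log\chi^2_j)=2/j+O(j^{-2})$, valid for $j\ge1$.

*Wishart distribution.* The sum $\sum_kS_k$ is sufficient and is Wishart with $N$ degrees of freedom. We may therefore take $K=1$ and $n=N$, so that Proposition 9 applies. Estimate $\log\det G$ by $\log\det\sum_kS_k$ minus its constant bias. The variance is $(2p/N)(1+O(\gamma))$, so $K\,\mathbb E\delta^2_{\rm sc}=1+O(\gamma)$. This gives the upper bound.

For the lower bound with $R<\infty$, use the same prior for shape and scale. Since $\lambda'=N/2$, inequality (7) gives $K\,\mathbb E\delta_{\rm sc}^2\ge1-O(p^{8/3}/N)=1-o(\gamma d)$. The case $R=\infty$ follows by taking arbitrarily large $R$.

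*$t$-Wishart distribution.* The hypothesis implies $K=o(np^3)$ and $\log p=o(\gamma d)$. Each $S_k$ is a Wishart matrix divided by an independent $\chi^2_\nu/\nu$ variable. Hence
$$\operatorname{var}(\log\det S_k)\le C\Big(\frac{p^2}\nu+\frac{p\log p}n\Big).$$
From [1, Table 1],
$$\frac{\alpha+p\beta}p=\frac{n\nu}{2p(\nu+m+2)}\le\min\Big(\frac\nu{2p^2},\frac n{2p}\Big).$$
Estimate $\log\det G$ by the average of the $\log\det S_k$ minus its constant bias. Then $K\,\mathbb E\delta^2_{\rm sc}=O(\log p)=o(\gamma d)$, which gives the upper bound. The lower bound follows from $\delta^2\ge\delta^2_\circ$ and $d-d_0=1=o(\gamma d)$. ∎
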